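\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,xspace}
\usepackage[round]{natbib}

\newcommand{\sym}{\textsc{SymSGD}\xspace}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}

\title{A Short Convergence Proof for Parallel Stochastic Gradient Descent with Sound Combiners}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic gradient descent (SGD) is hard to parallelize because each step needs the result of the one before. The \sym algorithm of Maleki, Musuvathi and Mytkowicz lets threads start from a stale model and repairs their results with a randomly projected Jacobian, the \emph{model combiner}. However, the argument for its almost sure convergence needs an exact covariance computation and third derivatives of the cost, and it contains a sign error. This paper gives a short, complete proof that uses just one fact about the combiner: it is close to the identity. Two of the four original assumptions turn out to be unnecessary for the algorithm. We also treat the variant in which the staleness is arbitrary apart from the original bound on its size. This variant can fail to converge, and almost surely it converges exactly when the staleness tends to zero.
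\end{abstract}

\section{Introduction}
Stochastic gradient descent (SGD) fits a model by visiting one random example at a time. When several threads share this work, most of them begin from a model that is out of date by the time they finish. \sym \citep{maleki17} corrects for this staleness to first order. The main theorem of that paper states that the corrected iterates converge almost surely to the minimizer of the cost.

The existing argument measures how \emph{accurate} the correction is. It separates the error into a projection term and a Taylor remainder. The first is bounded through the covariance matrix of a random projection, and the second by differentiating a whole run of SGD twice. The remainder then enters the main estimate with the wrong sign, as Section~\ref{sec:freq} explains.

This paper presents a proof that asks only how \emph{large} the correction is. Over a block of examples whose learning rates add up to $\gamma$, the combiner differs from the identity by $O(\gamma)$. The staleness that it multiplies is a sum of a few recent updates, each of the order of its own learning rate. The correction is therefore of second order in the learning rates, and SGD tolerates such terms whatever their direction. The whole proof, including its two lemmas, is in Sections~\ref{sec:proof}--\ref{sec:rs}. The only outside result it needs is that a nonnegative supermartingale converges.

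We obtain the theorem for any number of processors and any block size, without the original assumptions on the gradients and on the size of the staleness. The original statement can also be read as a claim about arbitrary staleness of bounded size, whether or not the algorithm could produce it. On that reading it is false (Proposition~\ref{prop:counter}), and Theorem~\ref{thm:general} gives the necessary and sufficient condition for convergence.

\section{Parallel \sym Algorithm}
\label{sec:algo}
We keep the notation of \citet{maleki17}. A finite dataset consists of examples $z=(x,y)$ with $f$ features. Each example has a cost $C_z(w)$ with gradient $G_z$ and Hessian $H_z$. The average cost $C$ has gradient $G$ and minimizer $w^*$. Norms are Euclidean for vectors and spectral for matrices.

\subsection{Model Combiners}
Given a block $D=(z_1,\dots,z_n)$, positive learning rates $\alpha_1,\dots,\alpha_n$ and a starting model $u$, a processor runs
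\begin{equation}
\label{eq:local}
v_0=u,\qquad v_i=v_{i-1}-\alpha_iG_{z_i}(v_{i-1}).
\end{equation}
Its \emph{local model} and its \emph{model combiner} are
\begin{equation}
\label{eq:combiner}
S_D(u)=v_n,\qquad M_D(u)=\prod_{i=n}^{1}\bigl(I-\alpha_iH_{z_i}(v_{i-1})\bigr).
\end{equation}

\subsection{The Parallel SGD Algorithm}
Number the blocks $D_0,D_1,\dots$ in the order in which they are combined, and fix $w_0$. Let $w_t$ be the global model just before $D_t$ is combined, $u_t$ the model from which $D_t$ was processed, and $\Delta_t=w_t-u_t$ the \emph{staleness}. With a random $f\times k$ matrix $A_t$, \sym sets
\begin{equation}
\label{eq:sym}
w_{t+1}=S_{D_t}(u_t)+\Delta_t+\bigl(M_{D_t}(u_t)-I\bigr)P_t\Delta_t,\qquad P_t=A_tA_t^T.
\end{equation}
The algorithm proceeds in rounds, in which $p$ processors each take one block and start from the same global model. That is, $u_t=w_{p\lfloor t/p\rfloor}$. All we need from this schedule is that, with $\tau=p-1$,
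\begin{equation}
\label{eq:delay}
u_t\in\{w_j:\ \max(0,t-\tau)\le j\le t\}.
\end{equation}

Let $\F_t$ be the history before block $t$, which includes $w_0,\dots,w_t$ and $u_t$, and write $\E_t=\E[\,\cdot\mid\F_t]$. Given $\F_t$, each example of $D_t$ is uniform on the dataset. Block sizes and learning rates are deterministic. We write $\gamma_t$ for the sum of the learning rates in $D_t$ and require, as the original proof does,
\begin{equation}
\label{eq:rates}
\sum_t\gamma_t=\infty,\qquad\sum_t\gamma_t^2<\infty.
\end{equation}
For blocks of bounded size, these conditions are equivalent to the same conditions on the individual rates.

Like the original theorem, our results concern Equation~\eqref{eq:sym}. They do not model the hybrid implementation that updates rare features without locks.

\subsection{Random Projection}
We use only one property of the projection: for some constant $\kappa$,
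\begin{equation}
\label{eq:proj}
\E_t\norm{P_t}^2\le\kappa^2.
\end{equation}
The original analysis takes fresh independent entries $a_{ij}$ with mean $0$, variance $1/k$ and fourth moment $3/k^2$. Then $\norm{P_t}^2\le(\sum a_{ij}^2)^2\le fk\sum a_{ij}^4$, so \eqref{eq:proj} holds with $\kappa^2=3f^2$. It also holds whenever the entries are uniformly bounded, as they are in the implementation, even if matrices are reused.

\section{Staleness and the Model Combiner}

\subsection{The Size of a Model Combiner}
Suppose that $\norm{H_z}\le L$. Multiplying out the product in Equation~\eqref{eq:combiner} and bounding every term other than $I$ gives
\begin{equation}
\label{eq:small}
\norm{M_{D_t}(u_t)-I}\le\prod_i(1+L\alpha_i)-1\le e^{L\gamma_t}-1.
\end{equation}
\citet{maleki17} project $M_D-I$ in place of $M_D$ to lower the variance. The same choice makes convergence easy to prove, because the last term of Equation~\eqref{eq:sym} has norm $O(\gamma_t\norm{P_t}\norm{\Delta_t})$ for every outcome of the projection.

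\subsection{Frequency of Model Combination}
\label{sec:freq}
Besides Assumptions~\ref{ass:convex} and~\ref{ass:hess} of the Appendix, the original proof assumes that, for some constants $b_G$ and $b$,
\begin{align}
\norm{G_z(w)}&\le b_G\norm{w-w^*},\label{eq:oldgrad}\\
\norm{\Delta_t}&\le\min(1,\,b\norm{w_t-w^*}).\label{eq:olddelta}
\end{align}
Condition~\eqref{eq:olddelta} stands in for frequent combination, and the schedule itself is never used. Put $h_t=\norm{w_t-w^*}^2$. That proof bounds the norm of the Taylor remainder by $b_{SR}\sqrt{h_t}$, counts its contribution to $\E_t(h_{t+1}-h_t)$ as at most $-2\gamma_tb_{SR}h_t$, and discards it. The Cauchy--Schwarz inequality gives only $+2\gamma_tb_{SR}h_t$, whose coefficient is not summable.

Proposition~\ref{prop:counter} shows that this step cannot be repaired from \eqref{eq:olddelta}, however small $b$ is. We use \eqref{eq:delay} instead, which the algorithm satisfies by construction.

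\section{Evaluation}
Table~\ref{tab:compare} sets the two arguments side by side. The two lemmas that carry the original argument, one for the projection error and one for the Taylor remainder, are replaced by Equation~\eqref{eq:small} and the triangle inequality. The one added ingredient is a telescoping sum that accounts for the schedule.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}lp{0.43\textwidth}p{0.33\textwidth}@{}}
\toprule
Step & \citet{maleki17} & This paper\\
\midrule
Combiner & Taylor remainder, third-derivative tensors, eigenvalue lemma & Equation~\eqref{eq:small}\\
Projection & Unbiasedness, exact covariance from a six-index sum, trace bounds & Moment bound~\eqref{eq:proj}\\
Blocks & Single examples, taken to be the worst case & Treated directly\\
Limit & Quasi-martingale convergence theorem & Nonnegative supermartingale\\
Assumptions & Convexity, bounded Hessian, \eqref{eq:oldgrad}, \eqref{eq:olddelta}, linear learners & Convexity, bounded Hessian\\
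\bottomrule
\end{tabular}
\caption{What each argument uses.}
\label{tab:compare}
\end{table}

Dropping \eqref{eq:oldgrad} matters for the intended applications. That condition forces the gradient of every example to vanish at $w^*$, which excludes least squares with nonzero residuals and ordinary logistic regression. Theorem~\ref{thm:main} covers both whenever the cost has a unique minimizer.

Our proof also applies to $A_t=0$. It therefore says nothing about how closely \sym tracks a sequential run, which is the practical purpose of the combiner. The original variance analysis remains relevant to that question.

\section{Related Work}
The algorithm and the convergence statement are due to \citet{maleki17}. A conference version appeared later \citep{maleki18}; our comparisons are with the arXiv text only. We know of no other proof written for this algorithm. \citet{zheng} also correct stale gradients to first order, and they derive rates under bounds on three derivatives of the loss.

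The tools in our proof are known. Viewing a run of incremental steps as one gradient step with a second-order error is a standard device; see \citet{bt}. We took the idea of adding weighted squares of recent updates to the squared distance from the analysis of ARock by \citet{arock}. \citet{zhang} use a similar potential for asynchronous SGD. Lemma~\ref{lem:rs} and its proof are a special case of the theorem of \citet{rs}. The supermartingale approach goes back at least to \citet{gladyshev}, and the original proof follows Bottou's form of it \citep[see][]{bottou}. Our contribution is to show that these tools suffice for \sym, with no estimate of the combiner's accuracy.

Lastly, there is a large literature on delayed and biased SGD without combiners. \citet{zhou} prove almost sure convergence under polynomially growing delays by comparison with a differential equation. \citet{kv} treat biased gradients with unbounded variance. That a vanishing bias is harmless for bounded iterates is also classical \citep{kc}. Theorem~\ref{thm:general}(a) is a statement of this kind, with convexity in place of boundedness.

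\section{Conclusion}
\sym converges because its combiners are close to the identity and its starting models are recent. A bound on the size of the staleness cannot replace the second property. In particular, a rule that synchronizes by monitoring $\norm{\Delta_t}$, which \citet{maleki17} suggest as future work, should either limit the delay or let its threshold tend to zero.

\section{Appendix}

\subsection{Convergence Proof}
\label{sec:proof}
Throughout, $w_t$ follows Equation~\eqref{eq:sym}, with learning rates and projections satisfying \eqref{eq:rates} and \eqref{eq:proj}. We first give the assumptions and two lemmas, then prove the theorem, and then prove the lemmas.

\begin{assumption}
\label{ass:convex}
Convexity, in the weak form $(w-w^*)\cdot G(w)>0$ for all $w\ne w^*$.
\end{assumption}

\begin{assumption}
\label{ass:hess}
Bounded Hessian: for some $L$, $\norm{H_z(w)}\le L$ for all $z$ and $w$.
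\end{assumption}

These are the first and fourth assumptions of \citet{maleki17}. For a linear learner, their bound $b_H$ on the scalar second derivative gives $L=b_H\max\norm{x}^2$. Translate coordinates so that $w^*=0$, and write
\[
h_t=\norm{w_t}^2,\qquad d_t=w_{t+1}-w_t,\qquad R_t=\sqrt{1+h_t+\norm{\Delta_t}^2}.
\]

\begin{lemma}
\label{lem:block}
Under Assumption~\ref{ass:hess}, there is a constant $K$ such that, for every $t$ and every $\F_t$-measurable choice of $u_t$,
\begin{align}
\E_t\norm{d_t}^2&\le K\gamma_t^2R_t^2,\label{eq:size}\\
\norm{\E_td_t+\gamma_tG(w_t)}&\le K\gamma_t\bigl(\gamma_tR_t+\norm{\Delta_t}\bigr).\label{eq:bias}
\end{align}
\end{lemma}

In every use below, $\Delta_t$ is either bounded or a sum of earlier updates. So \eqref{eq:size} shows by induction that all iterates are square integrable.

\begin{lemma}[Robbins and Siegmund]
\label{lem:rs}
Let $W_t,a_t,q_t\ge0$ be $\F_t$-measurable, with $W_0$ constant and $\E_tW_{t+1}\le(1+a_t)W_t-q_t$. Almost surely on the event $\sum_ta_t<\infty$, the sequence $W_t$ has a finite limit and $\sum_tq_t<\infty$.
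\end{lemma}

\begin{theorem}
\label{thm:main}
Under Assumptions~\ref{ass:convex} and~\ref{ass:hess}, the iterates of \sym satisfy $h_t\to0$ almost surely. The same holds for every schedule that obeys \eqref{eq:delay} for some fixed $\tau$.
\end{theorem}

\begin{proof}
Set $d_j=0$ for $j<0$ and define
\[
Q_t=\tau\sum_{i=1}^{\tau}(\tau+1-i)\norm{d_{t-i}}^2,\qquad W_t=1+h_t+Q_t.
\]
By \eqref{eq:delay} and the Cauchy--Schwarz inequality, $\norm{\Delta_t}^2\le\tau\sum_{i=1}^\tau\norm{d_{t-i}}^2\le Q_t$. Hence $R_t^2\le W_t$, and
\[
Q_{t+1}-Q_t=\tau^2\norm{d_t}^2-\tau\sum_{i=1}^\tau\norm{d_{t-i}}^2\le\tau^2\norm{d_t}^2-\norm{\Delta_t}^2.
\]
Let $q_t=2\gamma_t\,w_t\cdot G(w_t)$, which is nonnegative by Assumption~\ref{ass:convex}. Since $h_{t+1}-h_t=2w_t\cdot d_t+\norm{d_t}^2$ and $\norm{w_t}\le R_t$, Lemma~\ref{lem:block} gives
\begin{align*}
\E_tW_{t+1}-W_t+q_t
&\le2w_t\cdot\bigl(\E_td_t+\gamma_tG(w_t)\bigr)+(1+\tau^2)\E_t\norm{d_t}^2-\norm{\Delta_t}^2\\
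&\le(3+\tau^2)K\gamma_t^2R_t^2+2K\gamma_tR_t\norm{\Delta_t}-\norm{\Delta_t}^2\\
&\le B\gamma_t^2W_t,
\end{align*}
where $B=(3+\tau^2)K+K^2$ and the last line uses $2rs-s^2\le r^2$.

By Lemma~\ref{lem:rs}, almost surely $W_t$ converges and $\sum_tq_t<\infty$. Taking expectations in the same inequality gives $\E W_t\le W_0\exp(B\sum_j\gamma_j^2)$, so $\E\sum_t\norm{d_t}^2<\infty$ by \eqref{eq:size}. Thus, almost surely, $Q_t\to0$ and $h_t$ has a finite limit.

If this limit is positive, then $w_t$ eventually stays in a compact set that excludes $0$. The continuous function $w\cdot G(w)$ has a positive minimum on that set. Since $\sum_t\gamma_t=\infty$, this forces $\sum_tq_t=\infty$, an event of probability zero.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:block}}
\label{sec:block}
The dataset is finite, so we may enlarge $L$ until $\norm{G_z(0)}\le L$ for all $z$. Each $G_z$ is $L$-Lipschitz, and so $\norm{G_z(v)}\le L(1+\norm v)$. Put $\ell=2L\exp(L\sup_j\gamma_j)$.

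Consider the local run \eqref{eq:local} on $D_t$. We have $1+\norm{v_0}\le2R_t$ and $1+\norm{v_i}\le(1+L\alpha_i)(1+\norm{v_{i-1}})$. Therefore $\norm{G_{z_i}(v_{i-1})}\le\ell R_t$ for all $i$, and summing the steps gives
\begin{equation}
\label{eq:drift}
\norm{v_i-w_t}\le\ell\gamma_tR_t+\norm{\Delta_t}\qquad(0\le i\le n).
\end{equation}
Subtracting $w_t=u_t+\Delta_t$ from Equation~\eqref{eq:sym} yields
\begin{equation}
\label{eq:step}
d_t=-\sum_i\alpha_iG_{z_i}(v_{i-1})+\bigl(M_{D_t}(u_t)-I\bigr)P_t\Delta_t,
\end{equation}
and $\norm{M_{D_t}(u_t)-I}\le\ell\gamma_t$ by \eqref{eq:small}. Consequently
\begin{align*}
\norm{d_t}&\le\ell\gamma_tR_t\bigl(1+\norm{P_t}\bigr),\\
\Bigl\lVert d_t+\sum_i\alpha_iG_{z_i}(w_t)\Bigr\rVert&\le L\gamma_t\bigl(\ell\gamma_tR_t+\norm{\Delta_t}\bigr)+\ell\gamma_t\norm{P_t}\norm{\Delta_t}.
\end{align*}
Apply $\E_t$ to the square of the first line and to the second line, using \eqref{eq:proj} and $\E_tG_{z_i}(w_t)=G(w_t)$. Both claims follow with $K=\max\{\ell^2(1+\kappa)^2,\,L\ell,\,L+\ell\kappa\}$. \qed

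\subsection{Proof of Lemma~\ref{lem:rs}}
\label{sec:rs}
Let $\mu_t=\prod_{j<t}(1+a_j)^{-1}$ and $X_t=\mu_tW_t+\sum_{j<t}\mu_{j+1}q_j$. As $\mu_{t+1}$ is $\F_t$-measurable, the hypothesis gives $\E_tX_{t+1}\le X_t$. By Doob's theorem, a nonnegative supermartingale has a finite limit almost surely. The sum in $X_t$ is nondecreasing and at most $X_t$, so it converges, and then so does $\mu_tW_t$. When $\sum_ta_t<\infty$, the weights $\mu_t$ decrease to a positive limit, which gives both claims. \qed

\medskip
The proof of Theorem~\ref{thm:main} is now complete. The remaining sections deal with variants of the statement.

\subsection{Arbitrary Staleness}
We now drop the schedule \eqref{eq:delay} and allow any $\F_t$-measurable $u_t$. As in the problem formulation of \citet{maleki17}, we take $C$ to be convex. Part (b) below is the case in which the Taylor remainder vanishes, so that the sign error has no effect.

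\begin{theorem}
\label{thm:general}
Let $C$ be convex, let Assumptions~\ref{ass:convex} and~\ref{ass:hess} hold, and let $\norm{\Delta_t}\le1$ for all $t$.
\begin{itemize}
\item[(a)] Almost surely, $\Delta_t\to0$ implies $h_t\to0$. Under \eqref{eq:olddelta}, these two events coincide up to a null set.
\item[(b)] If every $C_z$ is quadratic and $A_t$ is independent of $(\F_t,D_t)$ with $\E P_t=I$, then $h_t\to0$ almost surely.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Fix $0<\epsilon\le1$ and let $c=\min_{\norm\theta=1}\theta\cdot G(\epsilon\theta)>0$. Let $e_t$ be $w_t$ minus its nearest point in the closed ball of radius $\epsilon$ about $0$. Then $\norm{e_{t+1}}\le\norm{e_t+d_t}$. Convexity makes $r\mapsto\theta\cdot G(r\theta)$ nondecreasing, so $e_t\cdot G(w_t)\ge c\norm{e_t}$. With $W_t=1+\norm{e_t}^2$, we have $R_t^2\le4W_t$ and $\norm{e_t}\le W_t$. Lemma~\ref{lem:block} gives
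\begin{align*}
\E_tW_{t+1}&\le(1+8K\gamma_t^2)W_t-2\gamma_t\norm{e_t}\bigl(c-K\norm{\Delta_t}\bigr)\\
&\le(1+a_t)W_t-c\gamma_t\norm{e_t},
\end{align*}
where $a_t=8K\gamma_t^2+\gamma_t\max(0,\,2K\norm{\Delta_t}-c)$. On the event $\Delta_t\to0$, the $a_t$ are summable. By Lemma~\ref{lem:rs}, almost surely on this event $\norm{e_t}$ converges and $\sum_t\gamma_t\norm{e_t}<\infty$. Hence $e_t\to0$, that is, $\limsup_t\norm{w_t}\le\epsilon$. Now take $\epsilon=1,\frac12,\frac13,\dots$. The converse implication is immediate from \eqref{eq:olddelta}.

(b) Here $S_D$ is affine with linear part $M_D$. Averaging Equation~\eqref{eq:sym} over $A_t$ gives $\E_tw_{t+1}=\E_tS_{D_t}(w_t)$, the same value as for $u_t=w_t$. So \eqref{eq:bias} holds with $0$ in place of $\Delta_t$. For $W_t=1+h_t$ we have $R_t^2\le2W_t$, and therefore $\E_tW_{t+1}\le(1+4K\gamma_t^2)W_t-2\gamma_tw_t\cdot G(w_t)$. Lemma~\ref{lem:rs} and the last paragraph of the proof of Theorem~\ref{thm:main} give $h_t\to0$.
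\end{proof}

\subsection{Staleness of Bounded Size Is Not Enough}
Take $f=1$ and blocks of one example. Let the $A_t$ be independent and identically distributed, so that the scalars $P_t$ are too, and let $P_t$ have mean $1$ and variance $\sigma^2<\infty$. This includes the projections of the original analysis. The \emph{lazy schedule} starts with $u_0=w_0$ and keeps $u_t=u_{t-1}$ unless that would violate \eqref{eq:olddelta}, in which case it sets $u_t=w_t$. It always satisfies \eqref{eq:olddelta}.

\begin{proposition}
\label{prop:counter}
There is a smooth convex linear learner satisfying Assumptions~\ref{ass:convex} and~\ref{ass:hess} and condition \eqref{eq:oldgrad} with the following property. For every $b>0$ and all learning rates obeying \eqref{eq:rates}, there is a $w_0$ for which the lazy schedule has $\inf_th_t>0$ with probability at least $1/2$.
\end{proposition}

\begin{proof}
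Use a single example with $x=1$, and let $G(w)=\operatorname{sign}(w)e^{-1/|w|}$ and $G(0)=0$. This function is smooth, $|G(w)|\le|w|$, and $H(w)=w^{-2}e^{-1/|w|}\in(0,1]$ for $w\ne0$. All the stated conditions thus hold with $w^*=0$. Put $Y=2\exp(\sigma^2\sum_t\gamma_t^2)$. Choose $w_0=a>0$ so small that $a(1+Y)\le\frac12\min(1,b)$ and $\eta_t=\gamma_tH(a)\le1$ for all $t$.

Since $G(a)=a^2H(a)$, Equation~\eqref{eq:step} shows that, as long as the starting model remains $a$, we have $w_t=a-a^2(1+y_t)$, where
\[
y_0=-1,\qquad y_{t+1}=(1-\eta_t)y_t-\eta_t(P_t-1)(1+y_t).
\]
Define $y_t$ by this recursion for all $t$. Because $\eta_t\le\min(1,\gamma_t)$,
\[
\E_t(1+y_{t+1}^2)\le1+y_t^2+\sigma^2\gamma_t^2(1+y_t)^2\le(1+2\sigma^2\gamma_t^2)(1+y_t^2).
\]
So $X_t=(1+y_t^2)\prod_{j<t}(1+2\sigma^2\gamma_j^2)^{-1}$ is a nonnegative supermartingale with $X_0=2$. Ville's maximal inequality for such processes states that $\Pr(\sup_tX_t\ge\lambda)\le X_0/\lambda$. Taking $\lambda=4$ shows that, with probability at least $1/2$, $|y_t|\le Y$ for all $t$.

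On this event $a^2|1+y_t|\le\frac a2\min(1,b)$ for all $t$. By induction on $t$, we get $w_t\ge a/2$ and $|w_t-a|\le\min(1,bw_t)$, so the starting model never changes. Hence $h_t\ge a^2/4$ for all $t$.
\end{proof}

\subsection{Non-Differentiable Costs}
Theorem~\ref{thm:main} extends to learners such as the SVM with hinge loss and $\ell_2$ regularization. In place of Assumptions~\ref{ass:convex} and~\ref{ass:hess}, let each $C_z$ be convex and let $0$ be the unique minimizer of $C$. Let $G_z$ be a measurable choice of subgradient with $\norm{G_z(v)}\le L(1+\norm v)$, and let the $H_z$ in Equation~\eqref{eq:combiner} be any measurable matrices of norm at most $L$.

The proofs of \eqref{eq:size} and \eqref{eq:drift} use only these two bounds. Two applications of the subgradient inequality give
\[
w\cdot G_z(v)\ge C_z(w)-C_z(0)+(w-v)\cdot\bigl(G_z(v)-G_z(w)\bigr).
\]
Take $w=w_t$, $v=v_{i-1}$ and $z=z_i$, so that the last factor has norm at most $2\ell R_t$. Then \eqref{eq:drift} and \eqref{eq:step} give, for a larger constant $K$,
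\[
w_t\cdot\E_td_t+\gamma_t\bigl(C(w_t)-C(0)\bigr)\le K\gamma_tR_t\bigl(\gamma_tR_t+\norm{\Delta_t}\bigr).
\]
This replaces the single use of \eqref{eq:bias} in the proof of Theorem~\ref{thm:main}. That proof now applies with $w\cdot G(w)$ replaced by $C(w)-C(0)$, which is continuous and positive away from $0$.

\end{document}
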